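# How many covariates can a permutation-augmented regression afford? A leverage threshold at one half

Claude

*Autonomous unpublished manuscript*

## Abstract

The permutation-augmented linear model regression test (PALMRT) has a type I error guarantee for every fixed design. For a Gaussian design it is non-trivial once the sample size $n$ exceeds about twice the number $p$ of covariates. We ask what replaces this restriction when the design is arbitrary and deterministic. Suppose that all but $o(\sqrt n)$ of the leverages are at most a constant $h<1/2$. We prove that, with probability tending to one, the centered design and a uniformly permuted copy of it meet at an angle bounded away from zero. As a result, under any exchangeable errors, the length of the PALMRT interval is at most of the order of the least squares standard error. If also $p/n\to0$ and the number of permutations is fixed, the interval asymptotically matches that of an oracle who permutes the true errors. For Gaussian errors, asymptotically equal leverages and a growing number of permutations, we find the limit of the p-value.

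Neither $1/2$ nor $\sqrt n$ can be relaxed. We exhibit two one-way layouts, one with all leverages at most $1/2$ and one with only about $\sqrt n/3$ covariates. In both, the t-test is consistent, while the nominal 95% PALMRT interval is the whole real line with probability tending to one as $n$ and the number of permutations grow.

## 1 Introduction

We study inference on the scalar $\beta$ in the fixed-design model
$$y=\mu\mathbf 1+x\beta+Z\theta+\varepsilon ,$$
where $x\in\mathbb R^n$, $Z\in\mathbb R^{n\times p}$, and $(\mathbf 1,x,Z)$ has full column rank.

**Assumption 1.1.** The law of $\varepsilon$ is invariant under permutations of its coordinates.

Several tests have finite-sample guarantees under this assumption alone. The cyclic permutation test of Lei and Bickel (2021) needs roughly $n>p/\alpha$ at level $\alpha$. The residual permutation test of Wen, Wang and Wang (2022) allows $n>2p$. PALMRT, introduced by Guan (2023), compares $x$ with a permuted copy $x_\pi$ after adjusting for both $Z$ and $Z_\pi$. Its type I error is at most $2\alpha$ for every design. Guan lists $n>2p$ as its sample size restriction under an i.i.d. Gaussian design.

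The available power guarantees rest on randomness in the design. Wen, Wang and Wang generate $x$ from $Z$ by adding independent noise. Li, Zhou and Zhang (2026) relate the type II error of a grouped PALMRT to the projection onto $(Z,Z_\pi)$. They bound this projection when $Z$ has independent sub-Gaussian entries, and leave a more refined analysis open. Yet the attraction of these tests is that they apply to a design that is simply given. For which such designs does PALMRT retain power?

We answer in terms of leverage. Let $W$ be the span of the centered columns of $(x,Z)$, let $H$ be the orthogonal projection onto $W$, and put $h_i=H_{ii}$. Thus $h_i$ is the usual hat value minus $1/n$. All limits are taken along a sequence of designs with $n\to\infty$.

**Condition 1.2.** For some constant $h\in(0,1/2)$, the set $E=\{i:h_i>h\}$ has size $o(\sqrt n)$.

The restriction $n>2p$ says roughly that the *average* leverage is below $1/2$. Condition 1.2 asks the same of the individual leverages, with a few exceptions. It covers every design with $p=o(\sqrt n)$, every one-way layout with at least three units per group, and almost every sequence of Gaussian designs with $p/n\to\gamma<1/2$. It involves no sparsity, randomness or eigenvalue assumption. Table 1 summarizes our results.

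**Table 1.** Large-sample behavior of PALMRT with $B$ uniform permutations.

| Design | Errors and $B$ | Conclusion |
|---|---|---|
| Condition 1.2 | exchangeable, $\alpha(B+1)\ge1$ | length at most of least squares order (Theorem 4.1) |
| Condition 1.2 and $p/n\to0$ | exchangeable, $\alpha(B+1)\ge1$, $B$ fixed | oracle interval (Theorem 4.1) |
| Condition 1.2 and nearly equal leverages | Gaussian, $B\to\infty$ | explicit limiting p-value (Theorem 4.2) |
| a layout with $\max_i h_i\uparrow1/2$ | any, $B\to\infty$ | whole line at $\alpha=0.05$ (Example 2.1) |
| a layout with $p\sim\sqrt n/3$ | any, $B\to\infty$ | whole line at $\alpha=0.05$ (Example 2.1) |

The difficulty is that a single near-dependence between the design and its permuted copy can destroy a comparison. Asymptotic freeness over the diagonal (Au et al., 2021) describes the bulk of the spectrum, so it cannot exclude one bad direction. The combinatorial matrix Bernstein inequality (Mackey et al., 2014) can, but it needs leverages of order $1/\log p$ or less. The spectral gap theorems of Bordenave and Collins (2019) and Bordenave, Qiu and Zhang (2018) concern fixed polynomials in permutation matrices and sparse matrices, respectively. Theorem 3.1 excludes such a direction for every projection satisfying Condition 1.2, however unequal its diagonal.

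## 2 Permutation-augmented regressions under a fixed design

### 2.1 PALMRT and the augmented design

All regressions include an intercept. Draw independent uniform permutations $\pi_1,\dots,\pi_B$, independently of $\varepsilon$. For a trial value $t$, define two residual sums of squares:

- $T_{0b}(t)$ comes from regressing $y-xt$ on $(x_{\pi_b},Z,Z_{\pi_b})$;
- $T_{b0}(t)$ comes from regressing $y-xt$ on $(x,Z,Z_{\pi_b})$.

Following Guan (2023), set
$$\omega_b(t)=1\{T_{b0}(t)>T_{0b}(t)\}+\tfrac12\,1\{T_{b0}(t)=T_{0b}(t)\},\qquad f(t)=\frac{1+\sum_b\omega_b(t)}{B+1}.$$
The p-value for $\beta=0$ is $p_{\rm val}=f(0)$. The interval $\mathrm{CI}_\alpha$ is the closed convex hull of $\{t:f(t)>\alpha\}$.

Write the residual of $x$ on $(\mathbf 1,Z)$ as $u/\tau$, with $\|u\|=1$ and $\tau>0$. The least squares estimate is $\hat\beta=\tau u^\top y$. Let $P$ be the matrix of a permutation $\pi$, so that $x_\pi=Px$, and put $H_\pi=PHP^\top$. The operator norm $\|HH_\pi\|$ is the largest canonical correlation between $(x,Z)$ and $(x_\pi,Z_\pi)$.

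If $\|HH_\pi\|<1$, there are unique $a,a'\in W+PW$ with
$$Ha=u,\quad H_\pi a=0,\qquad Ha'=0,\quad H_\pi a'=Pu .$$
In the regression of $y$ on $(x,Z,x_\pi,Z_\pi)$, the coefficients of $x$ and $x_\pi$ are $\tau a^\top y$ and $\tau a'^\top y$. Hence $\kappa_\pi=\|a\|^2\ge1$ is the variance inflation caused by augmentation. We also write $\kappa'_\pi=\|a'\|^2=\kappa_{\pi^{-1}}$.

Deleting $x$ from that regression raises the residual sum of squares by $(a^\top y)^2/\kappa_\pi$. Deleting $x_\pi$ raises it by $(a'^\top y)^2/\kappa'_\pi$. Apply this to $y-xt$. It shows that $\omega_b(t)=1$ in the interior of the interval $J_{\pi_b}$ and $\omega_b(t)=0$ outside it, where
$$J_\pi=\beta+\tau a^\top\varepsilon\ \pm\ \tau\sqrt{\kappa_\pi/\kappa'_\pi}\;|a'^\top\varepsilon| .\tag{1}$$

### 2.2 An example separating PALMRT from the t-test

**Example 2.1.** A treatment arm consists of $d$ groups $S_1,\dots,S_d$ of $m$ units each, and the other $n-md$ units are controls. Let $x$ indicate treatment. Let $Z$ hold the $p=d-1$ contrasts $\mathbf 1_{S_j}-\mathbf 1_{S_1}$. These are orthogonal to $\mathbf 1$ and $x$, so $\tau^2=1/(md)+1/(n-md)$. The leverage is $1/m-1/n$ for treated units and $1/(n-md)-1/n$ for controls.

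**Proposition 2.2.** *In Example 2.1, let $m\in\{1,2\}$, $m!\,d^2/n^m\to\lambda\in(0,\infty)$ and $B\to\infty$. If $\alpha<(1-e^{-\lambda})/2$, then with probability tending to one, $\mathrm{CI}_\alpha=\mathbb R$ for every $y$.*

*Proof.* Modulo the columns of $Z$, we have $x\equiv d\,\mathbf 1_{S_j}$ for every $j$. Suppose that $P\mathbf 1_{S_k}=\mathbf 1_{S_j}$ for some pair $(j,k)$. Then $x-x_\pi$ lies in the span of $(Z,Z_\pi)$. The two regressions have the same column space, so the comparison is tied for all $t$ and $y$.

The number of such pairs has $r$th factorial moment $(d)_r^2\,(m!)^r/(n)_{mr}\to\lambda^r$, where $(\cdot)_r$ denotes a falling factorial. It is therefore asymptotically Poisson with mean $\lambda$. By the law of large numbers, $\inf_{t,y}f(t)\ge(1-e^{-\lambda})/2-o_P(1)$. ∎

At $\alpha=0.05$, the proposition applies with $m=2$ and $d\sim n/4$, and also with $m=1$ and $d\sim\sqrt n/3$. In both cases $\tau\to0$. At a sufficiently small fixed $\alpha$, it applies with $m=2$ for any limit of $p/n$ in $(0,1/2)$, and with $m=1$ for any finite positive limit of $p/\sqrt n$. So Condition 1.2 can allow neither $h=1/2$ nor $|E|=O(\sqrt n)$. With $m=3$ and at least three controls, the condition holds.

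## 3 Collinearity control guarantee

Define the average leverage odds
$$\rho_n=\frac1n\sum_{i\notin E}\frac{h_i}{1-h_i}\ \le\ \min\Big\{\frac h{1-h},\ \frac{2(p+1)}n\Big\}<1 .$$

**Theorem 3.1.** *For each $h\in(0,1/2)$ there is $c=c(h)>0$ with the following property. Under Condition 1.2, for uniform $\pi$, the event $\mathcal G=\{\|HH_\pi\|\le1-c\}$ satisfies*

1. *$\mathbb P(\mathcal G)\to1$;*
2. *$\kappa_\pi\le1/c$ on $\mathcal G$, and $\mathbb E[\kappa_\pi1_{\mathcal G}]\le(1-\rho_n)^{-1}+o(1)$.*

When all leverages tend to $\gamma$, the last bound tends to $(1-\gamma)/(1-2\gamma)$. Appendix A.3 shows that this value is attained.

*Proof sketch.* Every $w\in W$ is reproduced exactly by leave-one-out prediction. Prediction at row $i$ multiplies the variance of white noise by $h_i/(1-h_i)$, which is below one exactly when $h_i<1/2$. Alternating the predictors of the design and of its permuted copy therefore contracts most directions, while fixing any direction that the two share. So the nearly shared directions form a small set. Reshuffling a small fraction of the rows rules out those that are spread out.

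Sparse directions need a separate argument. If a sparse vector is close to $W$, the locations carrying at least about half of its squared mass can be predicted from its other entries. A random permutation makes it unlikely that any sparse vector is more than half predictable in both copies. ∎

The full proof is in Section 5.

## 4 Interval length and power

Let $s^2=\sum_i(\varepsilon_i-\bar\varepsilon)^2/(n-1)$. Given the unordered errors, $\hat\beta$ has standard deviation $s\tau$. Working on this scale lets us avoid moment assumptions.

**Theorem 4.1.** *Suppose that Assumption 1.1 and Condition 1.2 hold. Fix $\alpha\in(0,1)$, and let $B=B_n$ satisfy $k=\lfloor\alpha(B+1)\rfloor\ge1$.*

1. *For every fixed $r>0$,*
$$\mathbb P\big(\mathrm{CI}_\alpha\not\subset[\beta-rs\tau,\ \beta+rs\tau]\big)\le\frac{8}{\alpha r^2(1-\rho_n)}+o(1).$$
2. *Suppose also that $p/n\to0$ and $B$ is fixed. Let $\ell$ be the $k$th largest of $\tau|u_{\pi_b}^\top\varepsilon|$, $b=1,\dots,B$. For every $\eta>0$, with probability tending to one,*
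$$\{t:|t-\hat\beta|<\ell-\eta s\tau\}\ \subset\ \mathrm{CI}_\alpha\ \subset\ \{t:|t-\hat\beta|\le\ell+\eta s\tau\}.$$

The interval $\hat\beta\pm\ell$ is the level $1-\alpha$ permutation interval of an oracle who calibrates least squares with the true errors.

When $p$ is proportional to $n$, augmentation has a cost. For nearly equal leverages we can compute it exactly.

**Theorem 4.2.** *Suppose that Condition 1.2 holds, $n^{-1}\sum_i|h_i-\gamma|\to0$ for some $\gamma\in[0,1/2)$, $\varepsilon\sim N(0,\sigma^2I)$ and $B\to\infty$. Put $\kappa=(1-\gamma)/(1-2\gamma)$ and $\xi=\hat\beta/(\sigma\tau)$. Then, for any sequence of regression coefficients, $p_{\rm val}-\Psi_\gamma(\xi)\to0$ in probability. Here*
$$\Psi_\gamma(t)=\mathbb P\big(\sqrt\kappa\,|N_1|>|t+\sqrt{\kappa-1}\,N_2|\big),$$
*with $N_1,N_2$ independent standard normal variables.*

**Remark 4.3.** The case $\gamma=0$ requires only Condition 1.2 and $p/n\to0$ of the design. Since $\Psi_0(t)=2\Phi(-|t|)$, PALMRT then reproduces the normal-theory p-value, even if the maximal leverage does not vanish. For $\gamma>0$, a balanced one-way layout covered by the theorem has the same limit as a Gaussian design with the same $p/n$.

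Appendix A proves both theorems.

## 5 Proof of Theorem 3.1

Several devices below have a history. The division into nearly sparse and spread vectors follows Rudelson and Vershynin (2008). The greedy scan is in the spirit of the encoding argument of Kleitman and Winston (1982). The alternating products are analogues of non-backtracking walks, as used by Bordenave and Collins (2019).

Put $\chi=1/2-h$ and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. For a set $S$, the vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere.

### 5.1 Sparse directions

**Proposition 5.1.** *Under Condition 1.2 there is $\delta=\delta(h)>0$ such that, with probability tending to one, every $w$ with at most $\delta n$ nonzero entries satisfies*
$$\|(I-H)w\|+\|(I-H_\pi)w\|\ge\chi\|w\|/4 .$$

*Proof.* Set
$$\eta=\chi/20,\qquad\nu=\eta/4,\qquad L_j=j^{1-\nu}n^\nu,\qquad\Delta^2=\sum_{j\le\delta n}L_j^{-1}\le\delta^\nu/\nu .$$
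We will take $\delta\le1/2$ small enough in terms of $h$, and in particular $\Delta\le1$.

*Discretization.* For $1\le k\le\delta n$, let $\mathcal V_k$ consist of the vectors with exactly $k$ nonzero entries whose magnitudes are integer powers of $1+\eta$, and whose $j$th largest magnitude lies in $[L_j^{-1/2},2j^{-1/2}]$ for each $j\le k$. Call these vectors *regular*.

Let $w$ be a unit vector with $k$ nonzero entries, with magnitudes $|w|_{(1)}\ge\dots\ge|w|_{(k)}$. Replace the $j$th magnitude by the least power of $1+\eta$ that is at least $\max(|w|_{(j)},L_j^{-1/2})$. Since $|w|_{(j)}\le j^{-1/2}$, this gives a regular $v$ with
$$\|v\|\ge1,\qquad\|v-w\|\le\eta+2\Delta .\tag{2}$$

To count $\mathcal V_k$, measure exponents from the least power that is at least $L_k^{-1/2}$. They are then nonnegative integers. Since $k!\ge(k/e)^k$, their sum is at most $kM$, where $M=\log(2\sqrt{eL_k/k})/\log(1+\eta)$. There are at most $\{e(1+M)\}^k$ such sequences. Counting supports and signs as well,
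$$|\mathcal V_k|\le\binom nk2^k\{e(1+M)\}^k\le\{C_\eta(n/k)^{1+\nu}\}^k .\tag{3}$$

*The scan.* Visit the support of a regular $v$ in decreasing order of magnitude, breaking ties uniformly at random. Maintain two sets $T$ and $T^*$, initially empty. The index $i$ visited at step $j$ is *predicted* if
$$|g_i|>\|g\|L_j^{-1/2}\quad\text{for }g=Hv_T\text{ or for }g=Hv_{T^*},$$
where $T$ and $T^*$ are the current sets. Assign scores as follows.

- A predicted index scores $1$.
- An unpredicted index in $E$ scores $1/2$ and joins $T^*$.
- Any other index scores $0$ and joins $T$.

Let $N(v)$ be the total score, averaged over the tie-breaking. The same scan for $H_\pi$, with the permuted exceptional set $E_\pi$, has average total score $N(P^\top v)$.

*No vector scores highly in both scans.* Draw $v$ uniformly from one permutation orbit in $\mathcal V_k$. Given the sequence of values visited, their positions form a uniform random injection. So at each step the next position is uniform on at least $n/2$ indices. At most $2L_k$ of these would be predicted, and for large $n$ at most $\sqrt n$ lie in $E$.

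Define $\lambda\ge0$ by $e^\lambda=n/L_k\le n$. The conditional mean of $e^{\lambda\cdot\text{score}}$ at each step is at most $1+4+2=7$. By Jensen's inequality, $e^{\lambda N(v)}$ has average at most $7^k$ on each orbit. For each fixed $v$, the vector $P^\top v$ is uniform on the orbit of $v$. Therefore
$$\mathbb E\sum_{v\in\mathcal V_k}e^{\lambda\{N(v)+N(P^\top v)\}}\le49^k|\mathcal V_k| .$$
We have $1+\nu-(1-\nu)(1+\eta)\le-\nu$. By Markov's inequality and (3), the bound
$$N(v)+N(P^\top v)\le(1+\eta)k\quad\text{for all }v\in\mathcal V_k\tag{4}$$
fails with probability at most $\{49C_\eta(k/n)^\nu\}^k$. For small $\delta$ this is at most $2^{-k}$, and it tends to zero for each fixed $k$. So, with probability tending to one, (4) holds for all $k\le\delta n$. Also $E\cap E_\pi=\emptyset$ with probability at least $1-|E|^2/n\to1$. We work on these two events.

For $t>0$, keeping only the entries of a regular $v$ with $v_i^2>t$ gives either zero or a regular vector. Its scan is an initial segment of the scan of $v$. Apply (4) to these truncations and integrate over $t$. This yields
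$$\mathbb E_{\rm ties}\sum_iv_i^2\big\{\mathrm{score}_H(i)+\mathrm{score}_{H_\pi}(i)\big\}\le(1+\eta)\|v\|^2 .\tag{5}$$

*A vector near $W$ scores highly.* Fix a completed scan for $H$ and rescale so that $\|v\|=1$. Put $t=\|v_T\|$, $t_*=\|v_{T^*}\|$ and $m=\|(I-H)v\|$. Expand the two forms below in visiting order. All indices in $T\cup T^*$ were unpredicted, and $\sum_j|v|_{(j)}L_j^{-1/2}\le\Delta$. Hence
$$v_T^\top Hv_T\le ht^2+2\Delta,\qquad|v_T^\top Hv_{T^*}|\le\Delta .$$
It follows that
$$t^2=(Hv_T)^\top(v-v_{T^*})+v_T^\top Hv_{T^*}+v_T^\top(I-H)v\le t\sqrt{h(1-t_*^2)}+\sqrt{2\Delta}+\Delta+m .$$
By the arithmetic-geometric mean inequality, $t^2\le h(1-t_*^2)+2m+5\sqrt\Delta$. Thus
$$\sum_iv_i^2\,\mathrm{score}_H(i)=1-t^2-t_*^2/2\ \ge\ 1-h-\chi\|v_E\|^2-2m-5\sqrt\Delta .$$

Add the same bound for $H_\pi$, with $m'=\|(I-H_\pi)v\|$. Since $\|v_E\|^2+\|v_{E_\pi}\|^2\le1$, comparison with (5) gives
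$$m+m'\ge(\chi-\eta-10\sqrt\Delta)/2 .$$
By (2), the corresponding sum for the unit vector $w$ is at least $3\chi/8-5\sqrt\Delta-4\Delta$. This exceeds $\chi/4$ for small $\delta$. ∎

### 5.2 Alternating leave-one-out predictions

We need some terminology for sequences indexed by $n$.

- A vector $b$ or matrix $C$ has *fixed type* if it is deterministic, has norm $O(1)$, and is centered, meaning $\Pi b=b$ or $\Pi C\Pi=C$. Then $Pb$ and $PCP^\top$ have *permuted type*.
- A *letter* is a matrix of either type whose squared diagonal entries sum to $o(n)$.
- A *word* is a nonempty product of letters of alternating types.
- A *chain* of length $k\ge0$ is a vector $v_k=G_k\cdots G_1v_0$, where the $G_j$ are letters and $v_0,G_1,\dots,G_k$ alternate in type. Its type is that of its leftmost factor.

Lengths do not depend on $n$.

**Lemma 5.2.**

(a) *If the chains $v,w$ have different types, then $v^\top w\to0$ in $L^2$. The same holds for any types if exactly one of them has length zero.*

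(b) *Every word $F$ satisfies $\mathbb E\sum_iF_{ii}^2=o(n)$.*

(c) *If the chains $v,w$ have the same type and the matrix $Q$ has the other type, then $\mathbb E\,v^\top Qw=n^{-1}\operatorname{tr}(Q)\,\mathbb E\,v^\top w+o(1)$.*

Part (b) is a form of the theorem of Au et al. (2021). We also need the statements about individual vectors, so Appendix A.1 proves all three parts directly. Because the sequences are arbitrary, the limits are uniform over starting vectors of bounded norm.

Let $\Lambda$ be diagonal, with $\Lambda_{ii}=1/(1-h_i)$ for $i\notin E$ and $\Lambda_{ii}=0$ for $i\in E$. Define
$$A^\circ=I-\Lambda(I-H),\qquad A=\Pi A^\circ\Pi,\qquad A_\pi=PAP^\top .$$
Then $\|A\|\le3$ and $AH=H$. For $i\notin E$, row $i$ of $A^\circ$ is the leave-one-out predictor. It has zero diagonal entry and squared norm $h_i/(1-h_i)$. For $i\in E$, the row is $e_i^\top$. Since $\|A-A^\circ\|_F=O(1)$, the matrix $A$ is a letter and $\operatorname{tr}(AA^\top)=n\rho_n+o(n)$.

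For $v_0$ of fixed type, define
$$v_1=A_\pi^\top v_0,\qquad v_2=A^\top v_1,\qquad v_3=A_\pi^\top v_2,\quad\dots\tag{6}$$
If $j,l\ge1$ have the same parity, Lemma 5.2(c) gives $\mathbb E\,v_j^\top v_l=\rho_n\,\mathbb E\,v_{j-1}^\top v_{l-1}+o(1)$. Combining this with part (a),
$$\mathbb E\,v_j^\top v_l=1\{j=l\}\,\rho_n^j\|v_0\|^2+o(1).\tag{7}$$
Now take $v_0=\Pi e_i$ and sum over $i$, conjugating by $P^\top$ if necessary. Every word $F$ of length $j$ in $A$ and $A_\pi$ satisfies
$$\mathbb E\|F\|_F^2=n\rho_n^j+o(n).\tag{8}$$

### 5.3 Proof of part 1

Decrease $\delta$ so that $\delta\le\chi^2/500$, and put $g=\chi/20$. We will choose a probability $q\in(0,1)$, then an integer $k$, and then a tolerance $\eta\le\chi/16$. All three will depend only on $h$.

A *witness* is a pair of unit vectors $w,w'\in W$ with $\|w-Pw'\|<\eta$. If there is none, then $\|HH_\pi\|\le1-\eta^2/2$. So it suffices to show that a witness exists with probability tending to zero. When one exists, select it as a function of $\pi$.

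*Step 1: a witness is spread out.* Work on the event of Proposition 5.1. For $|S|\le\delta n$, applying that proposition to $w_S$ gives
$$\tfrac\chi4(1-\|w_{S^c}\|)\le\eta+2\|w_{S^c}\| .$$
Hence $\|w_{S^c}\|\ge\chi/12$. Because $w$ is centered, every real $t$ satisfies
$$\sum_{i\notin S}(w_i-t)^2\ge\|w_{S^c}\|^2-\frac{(\sum_{i\in S}w_i)^2}{n-|S|}\ge\frac{\chi^2}{144}-2\delta>g^2 .$$
So more than $\delta n$ entries of $w$ differ from its median by more than $g/\sqrt n$. At least half of them lie on one side of the median. There are therefore disjoint sets $I_1,I_2$, each of size at least $\delta n/2$, with $|w_i-w_j|>g/\sqrt n$ for all $i\in I_1$ and $j\in I_2$.

Independently of $\pi$, form a set $R$ by including each index independently with probability $q$. Put
$$m=\lceil\delta qn/4\rceil,\qquad\zeta=g\sqrt{\delta q}/32 .$$
Call $w$ *spread on $R$* if $R$ contains $m$ disjoint pairs $\{i,j\}$ with $|w_i-w_j|>g/\sqrt n$. By Chebyshev's inequality, the probability that the selected witness exists but is not spread on $R$ tends to zero.

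*Step 2: each candidate is unlikely to be a witness.* Let $\mathcal F$ be generated by $R$ and the rows of $P$ outside $R$. Let $\mathcal C$ be the set of pairs of unit vectors $(w,w')$ in $W$ such that $w$ is spread on $R$ and $\|(w-Pw')_{R^c}\|<\eta$. This set is determined by $\mathcal F$. Choose a maximal $\zeta$-separated subset $\mathcal N\subset\mathcal C$, also determined by $\mathcal F$.

Fix $(w,w')\in\mathcal N$ together with its $m$ pairs. Given $\mathcal F$, the law of $P$ is unchanged if we swap its two rows within each pair independently with probability $1/2$. For at least one of the two arrangements, a pair contributes $g^2/(4n)$ or more to $\|w-Pw'\|^2$. By Hoeffding's inequality, at least $m/4$ pairs do so, except with probability $e^{-m/8}$. Thus
$$\mathbb P\big(\|w-Pw'\|<4\zeta\mid\mathcal F\big)\le e^{-m/8}.\tag{9}$$

*Step 3: there are few candidates.* For $(w,w')\in\mathcal C$, put $\tilde w=Pw'$ and $z=w-\tilde w$. From $Aw=w$ and $A_\pi\tilde w=\tilde w$ we get $w=(A-AA_\pi)z+AA_\pi w$, and a similar identity for $\tilde w$. Iterating both gives
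$$w=Fz+(AA_\pi)^kw,\qquad\tilde w=-F'z+(A_\pi A)^k\tilde w,$$
where
$$F=\sum_{j=0}^{k-1}(AA_\pi)^j(A-AA_\pi),\qquad F'=\sum_{j=0}^{k-1}(A_\pi A)^j(A_\pi-A_\pi A).$$
Their difference is an identity for $z$. Let $I_R$ be the coordinate projection onto $R$, and put $\phi=(z_R/q,\,w,\,\tilde w)$. Since $\|z_{R^c}\|<\eta$, the three identities give $\|\phi-L\phi\|\le K\eta$, where $K=K(q,k)$ and
$$L=\begin{pmatrix}I_R(F+F')I_R&q^{-1}I_R(AA_\pi)^k&-q^{-1}I_R(A_\pi A)^k\\ qF&(AA_\pi)^k&0\\-qF'&0&(A_\pi A)^k\end{pmatrix}.$$

Put $\rho=h/(1-h)<1$, and choose $k$ with $\rho^{2k}\le q^4$. By (8), both $\mathbb E\|F\|_F^2$ and $\mathbb E\|F'\|_F^2$ are at most $n(\sum_{j\ge1}\rho^{j/2})^2+o(n)$. In the first block of $L$, each off-diagonal entry survives with probability $q^2$. The diagonal entries contribute $o(n)$ by Lemma 5.2(b). Therefore
$$\mathbb E\|L\|_F^2\le Cq^2n+o(n),$$
where $C$ depends only on $h$.

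Changing the membership of one index in $R$, or composing $\pi$ with a transposition, changes $L$ by a matrix of bounded rank. As $\|L\|$ is bounded, $\|L\|_F^2$ then changes by $O(1)$. Azuma's inequality shows that $\|L\|_F^2\le2Cq^2n$ with probability tending to one.

On that event, the singular value decomposition gives $L=L_1+L_2$ with $\operatorname{rank}L_1\le8Cq^2n$ and $\|L_2\|\le1/2$. Every such $\phi$ is within $2K\eta$ of the range of $(I-L_2)^{-1}L_1$. Consequently $\mathcal C$ lies within $2K\eta$ of a subspace of dimension at most $8Cq^2n$.

Take $\eta\le\min\{\zeta,\zeta/(8K)\}$. The projections of $\mathcal N$ onto that subspace are $\zeta/2$-separated and have norm at most $\sqrt2$. Comparing volumes gives
$$|\mathcal N|\le(7/\zeta)^{8Cq^2n}\le e^{m/16},$$
provided that $8Cq^2\log(7/\zeta)\le\delta q/64$. We fix $q$ small enough for this to hold, which is possible because $\zeta$ is proportional to $\sqrt q$.

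*Conclusion.* A witness that is spread on $R$ belongs to $\mathcal C$, so it is within $\zeta$ of a point of $\mathcal N$. That point satisfies $\|w-Pw'\|\le\eta+\sqrt2\,\zeta<4\zeta$. By (9) and a union bound, a witness exists with probability at most $o(1)+e^{-m/16}$. ∎

### 5.4 Proof of part 2

On $\mathcal G$, the Gram matrix formed from orthonormal bases of $W$ and $PW$ has all eigenvalues at least $c$. Equivalently,
$$c\|v\|^2\le\|Hv\|^2+\|H_\pi v\|^2\qquad\text{for }v\in W+PW.\tag{10}$$
Taking $v=a$ gives $\kappa_\pi\le1/c$.

Run (6) from $v_0=u$, and set $a^{(k)}=\sum_{j=0}^{2k}(-1)^jv_j$. Since $HA^\top=H$ and $H_\pi A_\pi^\top=H_\pi$, consecutive terms cancel under each projection:
$$Ha^{(k)}=u,\qquad H_\pi a^{(k)}=H_\pi v_{2k}.\tag{11}$$
By (10), the projection of $a^{(k)}$ onto $W+PW$ is within $\|v_{2k}\|/\sqrt c$ of $a$. Hence $\sqrt{\kappa_\pi}\le\|a^{(k)}\|+\|v_{2k}\|/\sqrt c$ on $\mathcal G$. Now (7) gives
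$$\big(\mathbb E[\kappa_\pi1_{\mathcal G}]\big)^{1/2}\le(1-\rho_n)^{-1/2}+c^{-1/2}\{h/(1-h)\}^k+o(1).$$
Since $k$ is arbitrary, the claim follows. ∎

## 6 Discussion

Guan (2023) observed a loss of power in a paired design, and asked whether discarding nearly collinear permutations would help. Under Condition 1.2, such permutations form a vanishing fraction of all permutations. The paired design lies far outside this regime: with $n=100$ and $p=15$, it has 17 rows of leverage above $0.9$. Our results suggest a simple diagnostic, which is to count the hat values near or above $1/2$ and compare the count with $\sqrt n$.

The guarantees are asymptotic, and the constant $c(h)$ from our proof is too small for numerical use. It does not, however, enter the leading terms of Theorems 4.1 and 4.2. Condition 1.2 is sharp in the worst case, but we do not claim that it is necessary for each individual design. In particular, we leave open whether, when $p/n\to0$, it is enough for the leverages to stay bounded away from one.

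## References

Au, B., Cébron, G., Dahlqvist, A., Gabriel, F. and Male, C. (2021). Freeness over the diagonal for large random matrices. *Annals of Probability* 49. arXiv:1805.07045.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 66.

Bordenave, C. and Collins, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. *Annals of Mathematics* 190.

Bordenave, C., Qiu, Y. and Zhang, Y. (2018). Spectral gap of sparse bistochastic matrices with exchangeable rows. arXiv:1805.06205.

Guan, L. (2023). A conformal test of linear models via permutation-augmented regressions. arXiv:2309.05482.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics* 41.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108.

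Li, Z., Zhou, H. and Zhang, Z. (2026). Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734.

Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. and Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability* 42.

Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics* 218.

Wen, K., Wang, T. and Wang, Y. (2022). Residual permutation test for regression coefficient testing. arXiv:2211.16182.

## A Proofs

### A.1 Proof of Lemma 5.2

We use a transposition coupling, as in Stein's method for permutation statistics (Bolthausen, 1984). Write $v(i)$ for the $i$th coordinate of $v$. Constants $C$ do not depend on $n$.

Relabelling all coordinates by $P^\top$ exchanges the two types, and $P^\top$ is again uniform. So we may exchange the types whenever convenient.

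By moving letters across the inner product, (a) reduces to the statement

$(\mathrm A_k)$: $b^\top v_k\to0$ in $L^2$ for every chain $v_k$ of length $k$ and every vector $b$ of the other type.

For indices $i,l$, put $d=e_i-e_l$ and let $S=I-dd^\top$ be the corresponding transposition. Replacing $P$ by $SP$ preserves its law. Define $\tilde v_0=v_0$ and $\tilde v_j=G_jS\tilde v_{j-1}$. The replacement turns $v_k$ into $\tilde v_k$ if $v_k$ has fixed type, and into $S\tilde v_k$ if it has permuted type.

Let $|\cdot|_{il}$ be the Euclidean norm of the entries of a vector or matrix whose indices lie in $\{i,l\}$. Put $D_k=|\tilde v_k-v_k|_{il}$. We prove $(\mathrm A_k)$ by induction on $k$, together with

$(\mathrm D_k)$: $n^{-1}\sum_{i,l}\mathbb E D_k^2\to0$ for every chain of length $k$.

Assume both statements for all smaller lengths. Note that $D_0=0$.

*Part (b) holds for words of length at most $k$.* For a single letter this is the definition. For a longer word $F$, we may assume that its rightmost letter $G$ has fixed type. Then $Fe_i$ is a chain of positive length less than $k$, started at $Ge_i$. By induction, $F_{ii}=(\Pi e_i)^\top Fe_i\to0$ in $L^2$, uniformly in $i$.

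*Proof of $(\mathrm D_k)$.* Put $F^{mj}=G_m\cdots G_{j+1}$. Telescoping gives $\tilde v_k-v_k=-\sum_{j<k}F^{kj}dd^\top\tilde v_j$, so
$$D_k\le C\sum_{j<k}\big(|F^{kj}|_{il}\,|v_j|_{il}+D_j\big).$$
The terms $D_j$ are controlled by induction. For $F=F^{kj}$, bounded row and column norms give
$$\frac1n\sum_{i,l}|F|_{il}^2\,|v_j|_{il}^2\le2\sum_iF_{ii}^2\,v_j(i)^2+\frac Cn\Big(1+\sum_iF_{ii}^2\Big).$$
The last term has vanishing mean by (b).

For the first term, we may assume that $v_j$ has fixed type, so that $G_{j+1}$ has permuted type. In the mean of the $i$th summand, replace $P$ by $SP$ and average over $l$. The coordinate $v_j(i)$ changes by at most $D_j$. The entry $F_{ii}$ becomes $e^\top G_kS\cdots SG_{j+1}e_l$ with $e\in\{e_i,e_l\}$. Telescoping the inner factors $S$ bounds its absolute value by
$$C\sum_{m=j+1}^k\big(|F^{mj}_{il}|+|F^{mj}_{ll}|\big).$$
Therefore
$$\mathbb E\sum_iF_{ii}^2\,v_j(i)^2\le\frac Cn\Big(1+\sum_{m=j+1}^k\mathbb E\sum_l(F^{mj}_{ll})^2+\sum_{i,l}\mathbb ED_j^2\Big)\to0 .$$

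*Proof of $(\mathrm A_k)$.* We may assume that $v_k$ has permuted type and $b$ has fixed type. Put $Y=b^\top v_k$ and $\tilde Y=b^\top S\tilde v_k$. The same replacement gives
$$\mathbb EY^2=\sum_ib_i\,\mathbb E[v_k(i)Y]=\frac1n\sum_{i,l}b_i\,\mathbb E[\tilde v_k(l)\tilde Y].$$
Replacing $\tilde v_k(l)$ by $v_k(l)$ costs $o(1)$, by Cauchy–Schwarz and $(\mathrm D_k)$.

Next, $\tilde v_j-v_j=G_jS(\tilde v_{j-1}-v_{j-1})-G_jdd^\top v_{j-1}$. Hence $|\tilde Y-Y|\le C\sum_{j\le k}|v_j|_{il}$. Replacing $\tilde Y$ by $Y$ therefore costs at most
$$\frac Cn\sum_{j\le k}\mathbb E\sum_{i,l}|b_i|\,|v_k(l)|\,\big(|v_j(i)|+|v_j(l)|\big)=O(n^{-1/2}).$$
What remains is zero, because $\sum_lv_k(l)=0$. This completes the induction and proves (a) and (b).

*Proof of (c).* We may assume that $Q$ has fixed type. Then $Q-\Pi\operatorname{diag}(Q)\Pi$ is a letter, and its contribution vanishes by (a). For the diagonal part, the replacement and the statements $(\mathrm D_k)$ give
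$$\sum_iQ_{ii}\,\mathbb E[v(i)w(i)]=\frac1n\sum_{i,l}Q_{ii}\,\mathbb E[\tilde v(l)\tilde w(l)]=\frac{\operatorname{tr}Q}n\,\mathbb E\,v^\top w+o(1).\qquad∎$$

### A.2 Proof of Theorem 4.1

Condition on the permutations and on the unordered errors. Every centered vector $v$ that is determined by the permutations then satisfies
$$\mathbb E(v^\top\varepsilon)^2=s^2\|v\|^2 .\tag{12}$$

*Part 1.* On $\mathcal G$, equations (1) and (12) show that the distance from $\beta$ to the farther endpoint of $J_\pi$ has conditional second moment at most $4s^2\tau^2\kappa_\pi$. Call $\pi_b$ *bad* if $\mathcal G$ fails for it or if this distance exceeds $rs\tau$. By Theorem 3.1, each $\pi_b$ is bad with probability at most $4/\{r^2(1-\rho_n)\}+o(1)$.

The inequality $f(t)>\alpha$ requires $\omega_b(t)>0$ for at least $k$ indices $b$. If $|t-\beta|>rs\tau$, all of these indices are bad. Markov's inequality and $B/k\le2/\alpha$ give the result.

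*Part 2.* Here $\rho_n\to0$. Since $a^\top u=1$, we have $\|a-u\|^2=\kappa_\pi-1$, which tends to zero in probability by Theorem 3.1. Likewise $\|a'-Pu\|\to0$ in probability. By (1) and (12), with probability tending to one, the endpoints of every $J_{\pi_b}$ are within $\eta s\tau$ of $\hat\beta\pm\tau|u_{\pi_b}^\top\varepsilon|$.

On that event, if $|t-\hat\beta|<\ell-\eta s\tau$, then $t$ is interior to at least $k$ of the intervals. So $f(t)\ge(k+1)/(B+1)>\alpha$. If $|t-\hat\beta|>\ell+\eta s\tau$, then $t$ lies in at most $k-1$ of them. So $f(t)\le k/(B+1)\le\alpha$. ∎

### A.3 Proof of Theorem 4.2

Put $\rho=\gamma/(1-\gamma)$, so that $\kappa=1/(1-\rho)$. In place of $A$, use
$$\hat A=(H-\gamma\Pi)/(1-\gamma).$$
This is a symmetric letter with $\hat AH=H$ and $\hat A^2=\rho\Pi+(1-\rho)\hat A$. Let $v_j$ and $v'_j$ be the chains in $\hat A$ and $P\hat AP^\top$ started at $u$ and $Pu$, respectively.

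Consider two of these chains that have the same type and positive lengths. By the quadratic identity and Lemma 5.2(a), their inner product equals $\rho$ times that of their predecessors, up to $o_P(1)$. Repeating this step and using Lemma 5.2(a) again, we obtain, in probability,
$$v_j^\top v_l\to1\{j=l\}\rho^j,\qquad v_j'^\top v'_l\to1\{j=l\}\rho^j,\qquad v_j^\top v'_l\to0 .$$

All of these chains lie in $W+PW$. So (10) and (11) give $\|a-a^{(k)}\|\le\|v_{2k}\|/\sqrt c$ on $\mathcal G$. The vector $a'$ is approximated in the same way by $\sum_{j=0}^{2k}(-1)^jv'_j$. Letting $n\to\infty$ and then $k\to\infty$ shows that, in probability,
$$\|a-u\|^2\to\kappa-1,\qquad\|a'\|^2\to\kappa,\qquad(a-u)^\top a'\to0 .$$
In particular $\kappa_\pi\to\kappa$.

By Lemma 5.2(a) and the same approximation, $a-u$ and $a'$ are asymptotically orthogonal to any centered vector of bounded norm that is independent of $\pi$. This applies to the corresponding vectors for a second, independent permutation. The four vectors so obtained are also exactly orthogonal to $u$. Their inner products with $\varepsilon/\sigma$ are therefore independent of $\xi$. They converge jointly to independent centered normal variables with variances $\kappa-1,\ \kappa,\ \kappa-1,\ \kappa$.

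On $\mathcal G$, equation (1) shows that $\omega_b(0)$ is almost surely the indicator of
$$\frac{|a'^\top\varepsilon|}{\sigma\sqrt{\kappa'_\pi}}>\frac{|\xi+(a-u)^\top\varepsilon/\sigma|}{\sqrt{\kappa_\pi}},\qquad\pi=\pi_b .$$
Hence
$$\mathbb E[\omega_1(0)\mid\xi]-\Psi_\gamma(\xi)\to0,\qquad\mathbb E[\omega_1(0)\omega_2(0)\mid\xi]-\Psi_\gamma(\xi)^2\to0 .$$
Both limits are uniform in $\xi$. Indeed, they hold along any sequence of values of $\xi$ that converges in $[-\infty,\infty]$, because the limiting boundary event has probability zero. The $\omega_b(0)$ are exchangeable given $\xi$, and $B\to\infty$. It follows that $\mathbb E\{p_{\rm val}-\Psi_\gamma(\xi)\}^2\to0$. ∎
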